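# The Price of Locality in Cost-Sharing Games with Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution rule turns a cost-minimization problem into a game that agents play with local information, and the rule with the best price of anarchy can be found by linear programming. We determine how far this rule can fall behind the best centralized polynomial-time algorithm. Consider any convex, increasing resource cost that vanishes at zero, and let $\rho$ be its known NP-hardness threshold of approximation. We prove that the optimal price of anarchy, in the worst case over the number of agents, lies between $\rho$ and $\rho^C$ for an absolute constant $C$. We then find the sharp exponent. As $\rho\to\infty$, the largest optimal price of anarchy among costs with threshold at most $\rho$ is $\rho^{\theta+o(1)}$, where $\theta\approx2.05$ is defined by a scalar differential equation and is strictly greater than two. For weighted agents, with mixed equilibria and shares that depend on an agent's weight and the total load, the sharp exponent relative to the weighted threshold is $1+1/e$.

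## I. Introduction

The game-theoretic approach to distributed optimization gives each agent a local cost function and accepts whichever equilibrium the agents reach. Its appeal is that the cost functions are fixed before the instance is known. Its performance guarantee is the price of anarchy.

Chandan, Paccagnan and Marden [1] showed that the best guarantee of this kind for cost-sharing games is the value of a linear program. The resulting rule is optimal among distribution rules. A designer also needs to know how much is lost by using a distribution rule at all, rather than an algorithm that sees the whole instance.

Numerical results suggest that very little is lost. For the costs $j^2$ and $j^3$, the optimal prices of anarchy are $2.012$ and $5.101$ [3], against polynomial-time thresholds of $2$ and $5$ [2]. The linear program treats one cost at a time, however. It does not even reveal whether every cost with a constant-factor algorithm has a rule with bounded price of anarchy. This paper answers that question for all convex costs and finds the exact exponent of the worst-case loss.

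### A. Problem Formulation

We use the model of [1]. There are $n$ agents and a finite set $\mathcal R$ of resources with values $v_r\ge0$. Agent $i$ selects $a_i\in\mathcal A_i\subseteq2^{\mathcal R}$, and $|a|_r$ is the number of agents selecting $r$. Given a base cost $c$ and a distribution rule $f\ge0$, the system cost and the agents' costs are
$$C(a)=\sum_{r\in\mathcal R}v_rc(|a|_r),\qquad J_i(a)=\sum_{r\in a_i}v_rF(|a|_r),\qquad F:=cf.$$
Let $\mathrm{PoA}(f;n,c)$ be the supremum, over these games, of the ratio between the cost of a pure Nash equilibrium and the minimum cost. The optimal price of anarchy is
$$\mathrm{PoA}^*(c)=\sup_n\,\inf_f\,\mathrm{PoA}(f;n,c).$$

Let $\mathcal C$ be the set of convex functions on $\{0,1,2,\dots\}$ with $c(0)=0<c(1)$. Writing $\mathrm{Poi}(l)$ for a Poisson variable with mean $l$, define
$$(Pc)(l)=\mathbb E\,c(\mathrm{Poi}(l)),\qquad \rho(c)=\sup_{l=1,2,\dots}\frac{(Pc)(l)}{c(l)}.$$
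For $c\in\mathcal C$, Paccagnan and Gairing [2, Thm. 1, Cor. 3] proved that approximating the minimum system cost within any factor below $\rho(c)$ is NP-hard, and that $\rho(c)+\varepsilon$ is achievable in polynomial time. This explains our benchmark, but is not used in the proofs.

**Definition 1 (Price of locality).** For $\rho\ge1$,
$$\mathrm{PoL}(\rho)=\sup\{\mathrm{PoA}^*(c):c\in\mathcal C,\ \rho(c)\le\rho\}.$$

### B. Our Contributions

Our main results are the following.

- We prove that $\mathrm{PoL}(\rho)=\rho^{\theta+o(1)}$ as $\rho\to\infty$, for an explicit $\theta>2$ (Theorems 1 and 2). Thus no bound of the form $\rho^{2+o(1)}$ holds for all convex costs. The upper bound uses one rule for all $n$.
- We prove that $\rho(c)\le\mathrm{PoA}^*(c)\le\rho(c)^C$ for every $c\in\mathcal C$ (Corollary 1). Unless P = NP, whenever a polynomial-time algorithm has ratio $\alpha$ for such a cost, the rule of [1] has price of anarchy at most $\alpha^C$.
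- For weighted agents, we prove that the corresponding sharp exponent is $1+1/e$ (Theorem 3). Here shares may depend on the agent's weight and the total load, and equilibria may be mixed.

### C. Related Works

The linear programming approach was introduced for welfare maximization in [4] and adapted to costs in [1]. Optimal local tolls for congestion games were computed in [3], and closely related tolls in [5]. Tolls that use the whole instance attain the threshold for affine latencies [6] and polynomial latencies [7], and approach it for general convex costs [2]. The weighted threshold comes from the algorithm of [8] and the hardness result of [9].

The closest earlier comparisons of local and global design are the numerical ones for low-degree polynomials in [2], [3]. They are read in [2] as evidence that local information almost suffices. We know of no earlier bound on $\mathrm{PoA}^*(c)$ in terms of $\rho(c)$ that covers all convex costs.

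We borrow three tools. Lemma 3 is the smoothness argument of [10], in the form used in [1]. The layered games of Lemma 2 follow the load-balancing instances of [11], [12]. Building a rule from rules for functions with a single kink follows [13], which treats concave welfare.

### D. An illustration of our main result

No guarantee in terms of $\rho(c)$ holds for the two classical rules studied in [1]. These are the Shapley value, $F(j)=c(j)/j$, and the marginal contribution, $F(j)=c(j)-c(j-1)$. For an integer $q\ge1$, let $m=q^6$ and consider a resource with a soft capacity,
$$c(j)=j+q^2(j-m)_+.$$
Since $\mathbb E(\mathrm{Poi}(l)-m)_+-(l-m)_+\le l/(2\sqrt m)$, we have $\rho(c)\le1+1/(2q)$. For $n\ge3m$, the rules compare as follows.

| Rule | Price of anarchy |
|---|---|
| Shapley value | at least $q/3$ |
| Marginal contribution | at least $1+q^2$ |
| Optimal rule | $1+O(1/q)$ |

The first two rows come from feasible points, before normalization, of the primal program in [1, Thm. 1]. For the first, put weights $1$ and $2$ on the triples $(m+m/q,0,m)$ and $(0,0,m)$. For the second, put weights $1$ and $mq^2$ on $(m,0,m)$ and $(1,0,0)$. The last row is Corollary 1.

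## II. Characterizing the Price of Locality

In this section, we define $\theta$ and construct costs for which every distribution rule is far from the threshold.

**Standing Assumptions.** In Sections II and III, costs belong to $\mathcal C$ and are extended to real loads by linear interpolation. Throughout, $h_y(x)=(x-y)_+$ and $R=\ln\rho$, and $o(1)$ refers to $\rho\to\infty$. The operator $P$ preserves order and convexity, and fixes linear functions.

For $g\ge1$, let $k=k(g)$ be the integer with $k-\frac12\le g<k+\frac12$. We call this range *phase $k$*. Set
$$\Delta(g)=\sqrt{2g/k-1},\qquad U(g)=k\Delta(g),\qquad \delta(g)=g-U(g)=\frac{(U-k)^2}{2k}.$$
The function $U$ is continuous, with $U'=1/\Delta$ and $U(k+\frac12)=\sqrt{k(k+1)}$. Hence
$$g=\min_{i=1,2,\dots}\Big(\frac i2+\frac{U(g)^2}{2i}\Big),\qquad 0\le\delta(g)\le\delta_1:=\tfrac32-\sqrt2.\tag{1}$$

**Lemma 1.** *The equation*
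$$w'(g)=\frac1{\Delta(g)}-\frac1{w(g)}\tag{2}$$
*has exactly one continuous, bounded, positive solution on $[1,\infty)$. It satisfies $1-\delta\le w\le1+\delta_1$. The function $U-w$ is increasing and has a unique zero $\gamma\in(1,1+\delta_1]$.*

*Proof.* Put $Y=w-1+\delta$, so that (2) becomes $Y'=(Y-\delta)/(1+Y-\delta)$. The strip $0\le Y\le\delta_1$ is invariant as $g$ decreases. A subsequential limit of solutions started in the strip at $g\to\infty$ therefore stays in it on $[1,\infty)$. Any two positive solutions satisfy
$$(w_1-w_2)'=\frac{w_1-w_2}{w_1w_2},\tag{3}$$
so two bounded ones coincide.

If $Y(1)=0$, then $Y'\le Y/w$ forces $Y\equiv0$ and hence $\delta\equiv0$, which is false. Thus $U-w=g-1-Y$ is negative at $1$ and nonnegative at $1+\delta_1$. Its derivative is $1/w>0$. ∎

**Definition 2.** $\theta:=2\gamma$.

Lemma 1 gives $2<\theta\le5-2\sqrt2$. Integrating (2) backward gives the numerical value $\theta\approx2.048$, on which no proof depends.

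**Lemma 2.** *Let $\pi(0),\dots,\pi(M)>0$ and $l(j)=(j+1)\pi(j+1)/\pi(j)$. Then*
$$\mathrm{PoA}^*(c)\ge\frac{\sum_{j\le M}\pi(j)c(j)}{\sum_{j<M}\pi(j)c(l(j))}.$$

*Proof.* By continuity and scaling, assume that $\pi$ is integer-valued. Layer $j$ consists of $\pi(j)$ resources of unit value, each used by $j$ agents. Every agent in layer $j+1$ has one alternative, a resource in layer $j$. Spread these alternatives as evenly as possible.

A deviating agent again faces load $j+1$, so the allocation is an equilibrium under every rule. Its cost is the numerator. If all agents take their alternatives, the cost is the denominator. ∎

By truncation, the lemma extends to infinite sequences $\pi$ with finite denominator. Taking $\pi$ to be the law of $\mathrm{Poi}(l)$ gives $\mathrm{PoA}^*(c)\ge\rho(c)$. Larger ratios arise when $l(j)$ varies with $j$.

**Theorem 1.** *i) As $\rho\to\infty$, $\mathrm{PoL}(\rho)\ge\rho^{\theta-o(1)}$. ii) For every $\rho\ge1$, $\mathrm{PoL}(\rho)\ge\rho^2$.*

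*Proof.* **i)** Let $m=\lceil R^2\rceil$, $b=\sqrt{2Rm}$, and
$$c=\sum_{k\ge0}\rho^{-k}P^kh_m.$$
The series converges because $P^kh_m(l)\le l$. Moreover, $c\in\mathcal C$ and $Pc=\rho(c-h_m)$, so $\rho(c)\le\rho$.

We first bound $c$ below the load $m$. The operator $P$ maps $e^{tj}$ to $e^{(e^t-1)j}$, and the $k$-fold iterate of $t\mapsto e^t-1$ is $t+kt^2/2+O_k(t^3)$. Apply $P^k$ to $h_m(j)\le e^{t(j-m)}/t$, with $t=bU/(km)$. For fixed $k\ge1$ this gives
$$P^kh_m(\lceil m-bU\rceil)\le\rho^{-U^2/k+o(1)},$$
uniformly for $U$ in a compact subset of $(0,\infty)$. At these loads the term $k=0$ of $c$ vanishes, and the terms $k\ge k_0$ total at most $2m\rho^{-k_0}$. By (1), uniformly for bounded $g$,
$$c(m-bU(g))\le\rho^{-2g+o(1)}.\tag{4}$$

Fix $\gamma'\in(1,\gamma)$, and let $\tilde w$ solve (2) from $\tilde w(\gamma')=U(\gamma')<w(\gamma')$. By (3), $w-\tilde w$ grows at least exponentially while $\tilde w>0$. Hence $\tilde w$ reaches zero at some finite $g_1$. The function $\sigma=U-\tilde w$ increases from $0$ to $\sigma_1=U(g_1)$ on $[\gamma',g_1]$, and its inverse satisfies $dg/d\sigma=\tilde w$. Set $g(\sigma)=g_1$ for $\sigma>\sigma_1$.

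For $0\le j\le m$, define
$$\sigma_j=\frac{m-j}b,\qquad l(j)=m-bU(g(\sigma_j)),\qquad \pi(j)=\frac{j+1}{l(j)}\,\pi(j+1),$$
with $\pi(m+1)=1$. If $\sigma_j\le\sigma_1$, then $j-l(j)=b\tilde w(g(\sigma_j))$, so
$$\ln\frac{j+1}{l(j)}=\frac bm\big(\tilde w(g(\sigma_j))+o(1)\big).$$
Summing gives a Riemann sum for $\int\tilde w\,d\sigma$. Since $b^2/m=2R$,
$$\pi(j)\le\rho^{2(g(\sigma_j)-\gamma')+o(1)}.$$
This bound persists for $\sigma_j>\sigma_1$. There $l(j)$ is constant and exceeds $j$, so at most one further factor exceeds $1$, and that factor is at most $2$.

By (4), the denominator in Lemma 2 is at most $(m+1)\rho^{-2\gamma'+o(1)}$. The numerator is at least $c(m+1)\ge1$. Letting $\gamma'\uparrow\gamma$ proves the claim.

**ii)** Assume $\rho>1$, fix $t>0$ with $t^2<2R$, and take the convex cost $c(j)=j\exp(2t\sqrt{j+B})$. With $\eta=t/\sqrt{l+B}$, concavity of the square root gives
$$\frac{Pc(l)}{c(l)}\le\mathbb E\,e^{\eta(\mathrm{Poi}(l)+1-l)}\le\exp(\eta+t^2e^\eta/2).$$
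Thus $\rho(c)\le\rho$ for a sufficiently large $B$.

Let $X$ be negative binomial with mean $M$ and variance $\kappa M$, where $\kappa>1$. Its law $\pi$ has $l(j)=M+(1-1/\kappa)(j-M)$. As $M\to\infty$, the moment generating function of $(X-M)/\sqrt M$ converges to that of $Z\sim\mathcal N(0,\kappa)$. Also, $c(M+y\sqrt M)/c(M)\to e^{ty}$ locally uniformly, and this ratio is $O(e^{(t+1)|y|})$. The bound of Lemma 2 therefore tends to
$$\frac{\mathbb Ee^{tZ}}{\mathbb Ee^{t(1-1/\kappa)Z}}=e^{t^2(1-1/(2\kappa))}.$$
Let $\kappa\to\infty$ and $t^2\uparrow2R$. ∎

## III. Attaining the Price of Locality

We now construct a rule that matches Theorem 1 i) for every convex cost.

**Lemma 3.** *Suppose that $F\ge0$ is nondecreasing and that, for all integers $j,l\ge0$,*
$$c(j)+lF(j+1)-jF(j)\le Kc(l).\tag{5}$$
*Then $f=F/c$ has price of anarchy at most $K$ for every $n$, even for coarse correlated equilibria.*

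*Proof.* Let $a^*$ be optimal. Apply (5) with $j=|a|_r$ and $l=|a^*|_r$, multiply by $v_r$, and sum. Since $F$ is nondecreasing,
$$C(a)\le KC(a^*)+\sum_i\big[J_i(a)-J_i(a_i^*,a_{-i})\big].$$
At an equilibrium, the last sum has nonpositive expectation. ∎

Every $c\in\mathcal C$ can be written as $c=\sum_{m\ge0}\mu_mh_m$, with $\mu_0=c(1)$ and $\mu_m=c(m+1)-2c(m)+c(m-1)\ge0$. We will design a rule for each $h_m$. If $\rho(c)\le\rho$, then $P^kc\le\rho^kc$, and so
$$Q_m:=\sum_{k\ge0}(2\rho)^{-k}P^kh_m\quad\text{satisfies}\quad\sum_m\mu_mQ_m\le2c.\tag{6}$$

To bound $Q_m$ from below, we use the Poisson rate function
$$I(u,y)=y\ln(y/u)-y+u,\qquad0<u\le y.$$
With $t=\ln(y/u)$,
$$I(u,y)=y(t-1+e^{-t})\ge\frac{yt^2}{t+2}.\tag{7}$$
Since $I(u,y)>y$ when $t\ge2$, for $\beta\ge4$ we also have
$$u\ge\tfrac12,\quad I(u,y)\le\beta\quad\Longrightarrow\quad y/u\le2\beta.\tag{8}$$

**Lemma 4.** *There is an absolute constant $C_0$ such that, if $\beta\ge4$ and $I(u,y)\le\beta$, then on the nonnegative integers*
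$$Ph_y\ge\exp\big(-I(u,y)-C_0\sqrt{\beta\ln\beta}\big)\,h_u.$$

*Proof.* Replacing $u$ and $y$ by their maxima with $\frac12$ increases neither $I$ nor $h_y$, and at most halves $h_u$ on the integers. So assume $u\ge\frac12$.

The map $x\mapsto\mathbb Eh_y(\mathrm{Poi}(x))$ is convex and nonnegative, and its slope at $u$ is at least $\Pr(\mathrm{Poi}(u)\ge y)$. Hence $Ph_y\ge\Pr(\mathrm{Poi}(u)\ge y)\,h_u$. Next,
$$\Pr(\mathrm{Poi}(u)=j)=e^{-I(u,y)-(j-y)t}\Pr(\mathrm{Poi}(y)=j).$$
The probability that $\mathrm{Poi}(y)\in[y,y+2\sqrt y]$ is bounded away from zero for $y\ge\frac12$. This follows from the central limit theorem for large $y$, and for bounded $y$ because the interval contains an integer. Finally, (7) and (8) give $t\sqrt y\le\sqrt{\beta(2+\ln2\beta)}$. ∎

The next lemma is the central step. Equation (2) describes the limit of large loads, where Poisson fluctuations become Gaussian. The lemma shows that its constant $\gamma$ also suffices at every finite load. The proof is in the Appendix.

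**Lemma 5.** *For every real $m>0$, there are functions $0<u<s$ on $[\gamma,\infty)$ with $s(\gamma)=m$. They are right-continuous, nonincreasing, $C^1$ within each phase, and tend to zero. Moreover:*

1. *for each $g$, there are $m=y_0>\dots>y_{k(g)}=u(g)$ with $I(y_i,y_{i-1})=\Delta(g)^2/2$;*
2. *$I(u,s)\le1$;*
3. *$-s'\ln(s/u)\ge1$ within each phase.*

**Theorem 2.** *Let $\beta\ge4$ satisfy $\beta/2\ge\ln(2\rho)+C_0\sqrt{\beta\ln\beta}$. Every $c\in\mathcal C$ with $\rho(c)\le\rho$ has a distribution rule $f$ such that*
$$\mathrm{PoA}(f;n,c)\le8\beta e^{\beta\gamma}\quad\text{for all }n.$$
*One can take $\beta=(2+o(1))\ln\rho$, which makes this bound $\rho^{\theta+o(1)}$.*

*Proof.* Fix an integer $m\ge1$. Apply Lemma 5 to $m/\beta$, and multiply $u$ and $s$ by $\beta$. Since $I$ is homogeneous,
$$s(\gamma)=m,\qquad I(u,s)\le\beta,\qquad-s'\ln(s/u)\ge\beta.$$
Apply Lemma 4 along the $k=k(g)$ steps from $m$ to $u(g)$, each of which has $I=\beta\Delta^2/2\le\beta$. As $k(1+\Delta^2)/2=g$, the choice of $\beta$ gives
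$$Q_m\ge e^{-\beta g}h_{u(g)}\quad\text{for all }g\ge\gamma.\tag{9}$$

Let $g_j=\min\{g:s(g)\le j\}$ for $j\ge1$, let $g_0=\infty$, and let $g_*=\min\{g:u(g)\le\frac12\}$. Define
$$F_m(j+1)=\begin{cases}e^{-\beta(g_j-\gamma)}&\text{if }g_j\le g_*,\\0&\text{otherwise.}\end{cases}$$
This function is nondecreasing and equals $1$ from $m+1$ onward. We claim that
$$h_m(j)+lF_m(j+1)\le jF_m(j)+4\beta e^{\beta\gamma}Q_m(l).\tag{10}$$
For $j>m$, this follows from $l-m\le Q_m(l)$. For $j\le m$ with $F_m(j+1)=0$, it is trivial.

In the remaining case, put $\hat g=\min\{g_{j-1},g_*\}$ and $\hat u=u(\hat g)<j$. On $[g_j,\hat g)$ we have $j-1<s\le j$ and $u\ge\max\{\hat u,\frac12\}$. Integrating $\beta\le-s'\ln(s/u)$ and using (8) gives
$$e^{\beta(\hat g-g_j)}\le\min\{j/\hat u,\ 2\beta\}.$$
If $g_{j-1}\le g_*$, this yields $jF_m(j)\ge\hat uF_m(j+1)$. Otherwise $\hat u\le\frac12$, and $l\le2h_{\hat u}(l)$ for every integer $l\ge0$. In both cases,
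$$lF_m(j+1)-jF_m(j)\le2F_m(j+1)h_{\hat u}(l)\le4\beta e^{\beta\gamma}e^{-\beta\hat g}h_{\hat u}(l).$$
Now (9) proves (10). For $m=0$, (10) holds with $F_0\equiv1$.

Let $F=\sum_m\mu_mF_m$. Summing (10) and using (6) gives
$$c(j)+lF(j+1)\le jF(j)+8\beta e^{\beta\gamma}c(l).$$
Taking $l=1$ shows by induction on $j$ that $F$ is finite. Lemma 3 completes the proof. ∎

**Corollary 1.** *i) As $\rho\to\infty$, $\mathrm{PoL}(\rho)=\rho^{\theta+o(1)}$. ii) There is an absolute constant $C$ such that $\rho(c)\le\mathrm{PoA}^*(c)\le\rho(c)^C$ for all $c\in\mathcal C$.*

*Proof.* Part i) combines Theorems 1 and 2. The lower bound in ii) was noted after Lemma 2. Theorem 2 and the monotonicity of $\mathrm{PoL}$ give the upper bound when $\rho(c)$ is bounded away from $1$.

For $\rho=\rho(c)$ near $1$, we use a different rule. For $m\ge1$, let $b=\lceil\sqrt m\rceil$ and $F_m(j+1)=\min\{1,(j-m)_+/b\}$. Since $(l-m)F_m(j+1)\le h_m(l)$, the quantity $h_m(j)+lF_m(j+1)-jF_m(j)-h_m(l)$ is at most
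$$h_m(j)-(j-m)F_m(j+1)+j\big(F_m(j+1)-F_m(j)\big).$$
This expression vanishes unless $m<j\le m+b$, where it is at most $3b$. On that range,
$$(Ph_m-h_m)(j)\ge\mathbb E\big(m-\mathrm{Poi}(m+b)\big)_+\ge3b/C_1$$
for an absolute constant $C_1\ge1$, by the central limit theorem and positivity for each $m$. Also, $Ph_m\ge h_m$ everywhere. Summing with the coefficients $\mu_m$, again with $F_0\equiv1$, gives
$$c(j)+lF(j+1)-jF(j)\le c(l)+C_1(\rho-1)c(j).$$
If $C_1(\rho-1)\le\frac12$, a multiple of $F$ satisfies (5) with $K=(1-C_1(\rho-1))^{-1}\le\rho^{2C_1}$. ∎

## IV. Extension: Weighted Agents

Now let agent $i$ have weight $\omega_i>0$, and let $x_r$ be the total weight on resource $r$. The cost $c$ is convex on $[0,\infty)$, zero at zero and positive elsewhere. A rule is any function $\Phi\ge0$ of an agent's weight and the load:
$$C(a)=\sum_rv_rc(x_r),\qquad J_i(a)=\sum_{r\in a_i}v_r\Phi(\omega_i,x_r).$$
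Pure equilibria need not exist. We therefore take the price of anarchy over mixed Nash equilibria, with arbitrary weights and any number of agents. The approximation threshold [8], [9, Thm. 4] is
$$\rho_{\mathrm w}(c)=\sup_{x>0}\frac{(Tc)(x)}{c(x)},\qquad(Tc)(x)=\mathbb E\,c(x\cdot\mathrm{Poi}(1)).$$
Let $\mathrm{PoL}_{\mathrm w}(\rho)$ be the supremum, over costs with $\rho_{\mathrm w}(c)\le\rho$, of the infimum over $\Phi$ of the price of anarchy. Weights also make the centralized problem harder, which is why the exponent can be smaller than $\theta$.

**Theorem 3.** *As $\rho\to\infty$, $\mathrm{PoL}_{\mathrm w}(\rho)=\rho^{1+1/e+o(1)}$. The upper bound is attained by rules of the form $\Phi(\omega,x)=\omega F(x)$, and the lower bound by pure equilibria.*

*Proof.* **Lower bound.** The cost $c=\sum_{k\ge0}\rho^{-k}T^kh_1$ satisfies $Tc\le\rho c$. For $\rho\ge2$ and integers $p\ge1$,
$$c(1/p)\le\rho^{-1}/p!+2\rho^{-2}.$$
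Fix $M\ge2$. For $1\le i\le M$, let $\alpha_i=(1-1/M)^{i-1}$ and $p_i=M\lceil\alpha_iR/(M\ln R)\rceil$. Then $c(1/p_i)\le\rho^{-1-\alpha_i+o(1)}$.

Form loads $0=x_0<x_1<\cdots$ by crossing the $i$th block $[\frac{i-1}M,\frac iM]$ in steps of $1/p_i$, with one extra step at the end of the last block. Let $\omega_t=x_t-x_{t-1}$, so that $x_t/\omega_t$ is an integer. The top layer has one resource, and all resources have unit value. Each resource in layer $t\ge1$ carries $x_t/\omega_t$ agents of weight $\omega_t$. Layer $t-1$ has one resource for each of these agents, which is that agent's only alternative.

A deviating agent again faces load $x_t$, so this allocation is an equilibrium for every $\Phi$. Its cost is at least $h_1(1+1/p_M)=\rho^{-o(1)}$.

For large $R$, moving down one layer multiplies the number of resources by at most $R$. A layer in block $i$ thus has at most $\rho^{A_i+o(1)}$ agents, where
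$$A_i=\frac1M\sum_{i'\ge i}\alpha_{i'}=\alpha_i-(1-1/M)^M.$$
There are $O(R)$ layers. If all agents take their alternatives, the cost is therefore at most $\rho^{-1-(1-1/M)^M+o(1)}$. Since $M$ is arbitrary, the lower bound follows.

**Upper bound.** Let $Q=\sum_{k\ge0}(2\rho)^{-k}T^kh_1$ and $q(l)=Q(l)/l$. If $B$ is a positive integer and $(B^k-1)l\ge1$, then $q(l)\ge(2e\rho B!)^{-k}$, by considering the event that all $k$ Poisson variables equal $B$. Take first $k=1$ and $B=\lceil1/l\rceil+1$, and then $B=\lceil2R^{3/4}\rceil$ with the least admissible $k$. For large $R$, uniformly in $l$,
$$q(l)\ge\begin{cases}\rho^{-1-\alpha-o(1)}&\text{if }1/l\le\alpha R/\ln R\text{ and }\alpha\le2,\\ \rho^{-2-o(1)}&\text{if }l\ge R^{-3/2},\\ l^{R/4}&\text{if }l<R^{-3/2}.\end{cases}\tag{11}$$

Fix $\eta\in(0,\frac14)$, set $K=\rho^{1+1/e+4\eta}$, and define the nondecreasing function
$$F_1(x)=\rho^{-(e^{-x}-1/e)_+}\min\{1,(x/\eta-1)_+\}^R.$$
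We claim that, for large $R$ and all $x,l\ge0$,
$$h_1(x)+lF_1(x+l)-xF_1(x)\le KQ(l).\tag{12}$$
For $x\ge1$, the left side is $l-1\le Q(l)$. For $x<1$, we may assume $l>0$. It suffices to prove either (A) $F_1(x+l)\le Kq(l)$ or (B) $lF_1(x+l)\le xF_1(x)$.

1. If $l\ge\eta$, then $q(l)\ge\rho^{-1-o(1)}$, and (A) holds.
2. If $l<\eta$ and $x\ge2\eta$, then $F_1(x+l)/F_1(x)\le\exp(Rle^{-x})$. When $Rle^{-x}\le(1-\eta)\ln R$, this gives (B), because $eR^{-\eta}\ln R\le x$. Otherwise, (11) applies with $\alpha=e^{-x}+2\eta$, and $F_1(x+l)\le\rho^{1/e-e^{-x}+\eta}$ gives (A).
3. If $R^{-3/2}\le l<\eta$ and $x<2\eta$, then $F_1(x+l)\le\rho^{1/e-1+3\eta}$ gives (A).
4. Let $l<R^{-3/2}$ and $x<2\eta$. When $x-\eta\ge Rl$, we have $F_1(x+l)/F_1(x)\le e^2$, which gives (B). Otherwise, $F_1(x+l)\le((R+1)l/\eta)^R\le l^{R/4}$ gives (A).

Write $c(x)=c'(0)x+\int_{(0,\infty)}h_m(x)\,\mu(dm)$ with $\mu\ge0$, and set
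$$F(x)=c'(0)+\int F_1(x/m)\,\mu(dm).$$
This is finite because $F_1$ vanishes on $[0,\eta]$. Since $T$ commutes with dilations and $T^kc\le\rho^kc$, rescaling and integrating (12) gives
$$c(x)+lF(x+l)-xF(x)\le2Kc(l).$$
Use the rule $\Phi=\omega F$, and consider a resource with load $x$ and optimal load $l$. Per unit value, its users pay $xF(x)$ in total, and the unilateral deviations to the optimum pay at most $lF(x+l)$ in total. The proof of Lemma 3 bounds the price of anarchy by $2K$. Since $\eta$ is arbitrary, the theorem follows. ∎

## V. Conclusions

For convex costs, the price of anarchy of the optimal distribution rule is at most a fixed power of the centralized approximation threshold. Neither the Shapley value nor the marginal contribution has this property. For large thresholds, the sharp power is $\theta\approx2.05$, and it is $1+1/e$ in the weighted model of Section IV. We have not determined the best constant $C$ in Corollary 1, nor whether the bound $\mathrm{PoL}(\rho)\ge\rho^2$ is tight to first order as $\rho\to1$.

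## Appendix

Call $D(u,y)=\sqrt{2I(u,y)}$ the *length* of the step from $y$ down to $u$. Every $y>0$ has exactly one step of each length. By homogeneity, there are functions $\tau$ and $\xi$ such that a step of length $D$ satisfies
$$\ln\frac yu=\frac D{\sqrt y}\,\tau\Big(\frac D{\sqrt y}\Big),\qquad\frac yu-1=\frac D{\sqrt u}\,\xi\Big(\frac D{\sqrt u}\Big).$$

**Lemma 6.** *Let $0<u<y$ and $D=D(u,y)$.*

*(a) $\xi(z)\le1+z/6\le\tau(z)$ for all $z>0$.*

*(b) $D\ge2(\sqrt y-\sqrt u)$ and $\xi(D/\sqrt u)\ge\tau(D/\sqrt y)$.*

*(c) Let $s>u$, $\lambda=D(u,s)/D$ and $\chi=\min\{1,D/(4\sqrt y)\}$. Then*
$$\frac{s-u}{y-u}\ge\min\{\lambda,\lambda^{1+\chi}\}\ge\lambda-\chi(1-\lambda)_+.$$

*Proof.* (a) With $a=z+z^2/6$, we need
$$a-1+e^{-a}\le z^2/2\le(1+a)\ln(1+a)-a.$$
After differentiating in $z$, it suffices that $1-e^{-a}\le3z/(3+z)\le\ln(1+a)$. The left inequality is trivial for $z\ge\frac32$. For smaller $z$, it holds because the series $\ln\frac{3+z}{3-2z}=z+z^2/6+\cdots$ has positive coefficients. The right inequality follows by differentiating again, as $(1+z/3)^3\ge1+a$.

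(b) The first claim follows from $\partial_yD=\tau/\sqrt y\ge1/\sqrt y$. The second is $2\sinh(t/2)\ge t$, with $t=\ln(y/u)$.

(c) Fix $u$ and put $t=\ln(s/u)$. Then
$$\frac{d\ln(s-u)}{d\ln D(u,s)}=1+L(t/2),\qquad L(x)=\coth x-\frac1x\ge0.$$
This settles $\lambda\ge1$.

Next, $L'=1-L^2-2L/x$. For $r=\sqrt{x^2+9}$, the function $B=x/r$ satisfies
$$B'-(1-B^2-2B/x)=(2r-3)(r-3)/r^3\ge0.$$
Hence $Z=x^2(B-L)$ has $Z(0)=0$ and $Z'\ge-(B+L)Z$, so $L\le B$. Therefore
$$L(t/2)\le\frac t{\sqrt{t^2+36}}\le\min\Big\{1,\frac t{\sqrt{8(t+2)}}\Big\}.$$
The last expression is nondecreasing in $t$, and by (7) it is at most $\chi$ at $s=y$. Integration settles $\lambda\le1$. The final inequality in (c) is Bernoulli's. ∎

*Proof of Lemma 5.* Define $u(g)$ by property 1. We will prescribe a function $E(g)\in(0,1]$ and define $s>u$ by $I(u,s)=E$.

**Varying a path.** Consider a path $m=y_0>\dots>y_k=u$ with step lengths $\Delta_1,\dots,\Delta_k$. Differentiating $I(y_i,y_{i-1})=\Delta_i^2/2$ gives
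$$-\Big(\frac{y_{i-1}}{y_i}-1\Big)dy_i=\Delta_i\,d\Delta_i-\ln\frac{y_{i-1}}{y_i}\,dy_{i-1}.$$
By induction, $-(y_{k-1}/u-1)\,du=\sum_iN_i\,d\Delta_i$, where $N_k=\Delta_k$ and
$$\frac{N_i}{N_{i+1}}=\frac{\tau(\Delta_{i+1}/\sqrt{y_i})}{\xi(\Delta_i/\sqrt{y_i})}\ge\frac{6\sqrt{y_i}+\Delta_{i+1}}{6\sqrt{y_i}+\Delta_i}.\tag{13}$$
Writing $\Lambda=(s-u)/(y_{k-1}-u)$, we obtain
$$dI(u,s)=\ln(s/u)\,ds+\Lambda\sum_iN_i\,d\Delta_i.\tag{14}$$

Within a phase, all lengths equal $\Delta$, so $N_i\ge\Delta$. Also $k\Delta\Delta'=1$. Thus $u$ decreases, and property 3 holds provided that
$$E'\le\Lambda-1.\tag{15}$$
It remains to choose $E$ satisfying (15), and to check that $u$ and $s$ jump downward between phases. Let $w$ be as in Lemma 1, and set $\varepsilon=\min\{2/3,\,1/(2\sqrt m)\}$.

**Phases $k\ge2$.** Let $\nu=U-k$ and $\nu_k=\sqrt{k(k+1)}-k<\frac12$. Choose
$$E=\frac{w^2}2+\varepsilon S,\qquad S=\tfrac12e^{5\nu/6}\big(\nu_k^2-(\nu_+)^2\big).$$
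Then $0\le S<0.19$, and $S=0$ at the end of the phase. At the start of the phase, $\nu=\sqrt{k(k-1)}-k\le-\frac12$, which gives
$$S<0.063\ \text{ for }k=2,\qquad S<0.083\ \text{ for }k\ge3.\tag{16}$$

The length $W=\sqrt{2E}$ satisfies $w\le W\le\frac65$, so $W\ge w+\frac56\varepsilon S$. With $\chi=\min\{1,\Delta/(4\sqrt{y_{k-1}})\}$, Lemma 6(c) gives
$$\Delta\Lambda\ge w+\tfrac56\varepsilon S-\chi(\Delta-w)_+.$$
By Lemma 1, $\Delta-w\le(\nu+\nu^2/2)/k$, which is nonpositive when $\nu\le0$.

When $\nu>0$, we have $1<\Delta\le1+1/(2k)$. Lemma 6(b) gives $2\sqrt m\le2\sqrt{y_{k-1}}+(k-1)\Delta$, so $2\sqrt m\,\chi\le(k-\frac12)\Delta$. Also $\frac32\chi\le(k-\frac12)\Delta$. Hence $\chi\le\varepsilon(k-\frac12)\Delta\le\varepsilon k$.

For either sign of $\nu$, it follows that
$$\Delta\Lambda\ge w+\varepsilon\big(\tfrac56S-\nu_+e^{5\nu/6}\big)=w+\varepsilon\frac{dS}{d\nu}=\Delta(E'+1),$$
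where the last equality uses (2) and $\nu'=1/\Delta$. This is (15).

**From phase $k\ge2$ to phase $k+1$.** Hold $s$ fixed, with $U=\sqrt{k(k+1)}$. Deform the path so that it has a first step of length $\alpha$, indexed by $0$, followed by $k$ steps of length $\Delta_\alpha=(U-\alpha)/k$. As $\alpha$ runs from $0$ to $U/(k+1)<1$, the old path becomes the new one.

By (13), $N_0\ge N_1\ge\dots\ge N_k=\Delta_\alpha$. Thus $u$ decreases, and by (13) and (14),
$$\frac{dI(u,s)}{d\alpha}\ge\Lambda(N_0-N_1)\ge\Lambda\Delta_\alpha\,\frac{\Delta_\alpha-\alpha}{6\sqrt m+1}.$$
Throughout the deformation, $D(u,s)\ge1-\delta(5/2)>0.949$ and $\Delta_\alpha\le\sqrt{3/2}$. Lemma 6(c), with $\chi\le1$, gives $\Lambda\Delta_\alpha>0.73$. Moreover, $\int(\Delta_\alpha-\alpha)\,d\alpha=\frac12$ and $6\sqrt m+1\le11/(3\varepsilon)$.

So $I(u,s)$ rises from $w^2/2$ by more than $0.099\varepsilon$. By (16), it then exceeds the new value of $E$, and $s$ jumps downward.

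**Phase 1.** Now put $\chi=\min\{1,1/\sqrt{8m}\}$, so that $\varepsilon\le\min\{2/3,\sqrt2\chi\}$. With $p=2E/\Delta^2$, define $E$ by
$$E'=p^{(1+\chi)/2}-1,\qquad p(\gamma)=1.$$
In particular, $s(\gamma)=m$. In the variable $t=\ln\frac{g-1/2}{\gamma-1/2}\le\ln2$,
$$\frac{dp}{dt}=p^{(1+\chi)/2}-p-1.$$
Hence $\frac14<1-t\le p\le1$ and $0<E\le1$. Since $\Delta\le\sqrt2$, Lemma 6(c) gives (15).

The function $p_0=w^2/\Delta^2$ solves the same initial value problem with $\chi=0$, so $p_0\ge p$. Since $\sqrt p-p$ decreases on $[\frac14,1]$,
$$\frac{d(p_0-p)}{dt}\le\sqrt p-p^{(1+\chi)/2}\le\chi\sqrt p\,\ln\frac1{\sqrt p}\le\frac{\chi(1-p)}2\le\frac{\chi t}2.$$
At the end of the phase, $\Delta^2=2$ and $w\ge\sqrt2-\frac12$. As $(\ln2)^2/4<0.121$,
$$E=p\ge w^2/2-0.121\chi\ge0.417-0.121\chi.\tag{17}$$

**From phase 1 to phase 2.** The old endpoint $u$ has $I(u,m)=1$. The new path $m>y>\tilde u$ has two steps of length $1/\sqrt2$. With $z=1/\sqrt{2y}$,
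$$I(\tilde u,m)=I(\tilde u,y)+I(y,m)+(m-y)\ln\frac y{\tilde u}=\frac{1+\xi(z)\tau(z)}2.$$
Put $z_0=1/\sqrt{2m}\ge2\chi$. Lemma 6(a) and (b) give $\xi(z)\ge\tau(z_0)\ge1+\chi/3$. They also give $z\ge z_0e^{z_0/2}$, and hence $\tau(z)\ge1+\chi e^\chi/3$. Therefore
$$I(\tilde u,m)-I(u,m)\ge\frac\chi6\big(1+e^\chi(1+\chi/3)\big)\ge\frac\chi3e^{2\chi/3},$$
where the last step compares Taylor coefficients. In particular, $\tilde u<u$.

Hold $s\le m$ fixed. For $x\in[\tilde u,u]$, we have $(s-x)/(m-x)\ge\Lambda\ge p^{(1+\chi)/2}$. Consequently,
$$I(\tilde u,s)-I(u,s)=\int_{\tilde u}^u\frac{s-x}x\,dx\ge p^{(1+\chi)/2}\,\frac\chi3e^{2\chi/3}.$$
Combining this with (17) gives
$$I(\tilde u,s)-\frac{w^2}2\ge\chi\Big(\frac{\psi(\chi)}3-0.121\Big),\qquad\psi(\chi)=(0.417-0.121\chi)^{(1+\chi)/2}e^{2\chi/3}.$$
The function $\psi$ is log-concave on $[0,1]$, with $\psi(0)>0.645$, $\psi(0.6)>0.635$ and $\psi(1)>0.576$. The lower bound is thus at least $0.09\chi$ for $\chi\le0.6$, and at least $0.0426$ for $\chi\ge0.6$. In both cases it exceeds $0.063\varepsilon$. By (16), $s$ jumps downward here too.

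**The limit.** We have shown that $u$ and $s$ are nonincreasing and satisfy properties 1–3. For integers $k\ge2$, the point $u(k)$ is reached from $m$ by $k$ steps of unit length. Hence $I(u(k+1),u(k))=\frac12$, which rules out a positive limit for $u$. Since $I(u,s)\le1$, the function $s$ also tends to zero. ∎
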